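# Transductive Active Learning on Continuous Domains: Optimal Rates of Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive active learning, a Gaussian process is observed with noise on a sample space $\mathcal S$ and predicted at targets that may lie outside it. Hübotter et al. (2024) bound the reducible variance of the greedy rules VTL and ITL by $\tilde O(n^{-1/2})$. They assume submodularity, and either a finite sample space or a finite-dimensional kernel. We determine the optimal rates on continuous sample spaces for the two standard kernel families, without submodularity.

For the Matérn-$\nu$ kernel in dimension $d$, with $2\nu+d>2$, the rate outside $\mathcal S$ is $n^{-1/(2\nu+d-1)}$. Both rules attain it on every Lipschitz domain. On piecewise smooth domains, at almost every outside target, no rule is faster and uncertainty sampling is polynomially slower. For the Gaussian kernel, the rate at $x$ is $n^{-1+(2V_{\mathcal S}(x)+o(1))/\log\log n}$, where $V_{\mathcal S}$ is Siciak's extremal function. ITL attains it at all targets simultaneously.

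## 1 Introduction

A learner often has to predict in places where it cannot measure. Hübotter et al. (2024) model this with a sample space $\mathcal S$ and a target space $\mathcal A$. They analyze two rules, VTL and ITL, which greedily reduce the variance and the entropy of the targets, respectively. Their main result (Theorem 3.3) is

$$\sigma_n^2(x)\le\eta_{\mathcal S}^2(x)+C\frac{\gamma_{\mathcal A,\mathcal S}(n)}{\sqrt n}\quad(x\in\mathcal A),\qquad \sigma_n^2(x)\le C'\frac{\gamma_{\mathcal A,\mathcal S}(n)}{n}\quad(x\in\mathcal A\cap\mathcal S).\tag{1}$$

Here $\eta_{\mathcal S}^2$ is the variance left when the function is known on all of $\mathcal S$, and $\gamma_{\mathcal A,\mathcal S}$ is an information capacity.

The proof of (1) assumes submodularity, and its constant grows with $|\mathcal S|/\lambda_{\min}(K_{\mathcal{SS}})$. It therefore gives no rate for a Matérn or Gaussian kernel on a box, and it degenerates when a grid on that box is refined. This leaves the question:

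*How fast can one extrapolate from a continuous sample space, and do the greedy rules reach that speed?*

Our contributions are:

- **Matérn kernels (Theorem 3.2, Corollary 3.3).** We prove matching upper and lower bounds, and a bound for grids whose constant does not depend on the grid. We also prove a polynomial separation from uncertainty sampling.
- **Gaussian kernel (Theorem 3.4).** We show that the rate is $n^{-1+o(1)}$ and identify the second-order term, including its constant.

Both rest on a reduction (Proposition 3.1) that holds for arbitrary sample spaces and implies (1).

## 2 Problem Setting

Let $f$ be a Gaussian process with known mean and kernel $k$. The target space $\mathcal A$ is finite, with $m=|\mathcal A|$. The sample space $\mathcal S$ is arbitrary.

In round $n$ the learner picks $z_n\in\mathcal S$, with repetitions allowed. It observes $y_{z_n}$, which is $f(z_n)$ plus independent centered Gaussian noise of known variance $\rho^2(z_n)$. We assume that $\rho$ is bounded away from $0$ and $\infty$, and that
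$$\kappa=\sup_{z\in\mathcal S}k(z,z)/\rho^2(z)<\infty.$$

Write $k_n$ for the posterior kernel, $\sigma_n^2(x)=k_n(x,x)$, and $\eta_{\mathcal S}^2(x)=\operatorname{Var}(f(x)\mid f_{\mathcal S})$. We study the *reducible variances*
$$r_n(x)=\sigma_n^2(x)-\eta_{\mathcal S}^2(x),\qquad R_n=\sum_{x\in\mathcal A}r_n(x).$$
Let $K_n$ be the posterior covariance matrix of $f_{\mathcal A}$, and let $E=\operatorname{Cov}(f_{\mathcal A}\mid f_{\mathcal S})$. The capacity $\gamma_{\mathcal A,\mathcal S}(n)$ is the supremum of $\mathrm I(f_{\mathcal A};y_Z)$ over multisets $Z$ of at most $n$ points of $\mathcal S$.

**Background on the RKHS.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $k_x=k(\cdot,x)$. Let $\mathcal H_0$ be the subspace of functions vanishing on $\mathcal S$, let $P$ be the orthogonal projection onto $\mathcal H_0^\perp$, and put $p_x=Pk_x$. Then $\eta_{\mathcal S}(x)=\|k_x-p_x\|$.

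### 2.1 Algorithms

The gains of VTL and ITL are
$$\Delta_n^{V}(z)=\sum_{x\in\mathcal A}\frac{k_n(x,z)^2}{k_n(z,z)+\rho^2(z)},\qquad \Delta_n^{I}(z)=\mathrm I(f_{\mathcal A};y_z\mid\mathcal D_n),$$
where $\mathcal D_n$ is the data so far. On a continuous domain the maximization may be inexact. We only require that the gain of $z_{n+1}$ be at least $\theta$ times the supremum over $\mathcal S$, for a fixed $\theta\in(0,1]$. Put $B=(1+\kappa)/\theta$.

*Uncertainty sampling* picks $z_{n+1}\in\arg\max_{\mathcal S}\sigma_n^2$.

## 3 Main Results

### 3.1 Convergence Guarantees for Arbitrary Sample Spaces

For $t>0$, define the *extrapolation modulus*
$$\omega_{\mathcal A}(t)=\sup_{0\ne(g_x)\in\mathcal H^{\mathcal A}}\frac{\big(\sum_x\langle g_x,p_x\rangle\big)^2}{\sum_x\|g_x\|^2+t\sup_{z\in\mathcal S}\sum_xg_x(z)^2/\rho^2(z)},$$
and write $\omega_x=\omega_{\{x\}}$. Directly from the definition, $\omega_{\mathcal A}^{1/2}\le\sum_x\omega_x^{1/2}$.

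**Proposition 3.1 (Reduction to the modulus).** For all $n\ge1$:

1. Every decision rule has $R_n\ge\omega_{\mathcal A}(n)$ and $r_n(x)\ge\omega_x(n)$.
2. VTL has $R_n\le(1+B)\,\omega_{\mathcal A}(n)$. If $E\succ0$, the same holds for ITL with $B\lambda_{\max}(K_0)/\lambda_{\min}(E)$ in place of $B$.
3. Let $\bar\gamma_n=2B\gamma_{\mathcal A,\mathcal S}(n)/n$, which is at most $Bm\log(1+\kappa n)/n$. For every $x\in\mathcal A$ and $t>0$, ITL has
$$r_n(x)\le(1+\bar\gamma_nt)\,\omega_x(t)+\eta_{\mathcal S}(x)\sqrt{\bar\gamma_n\,t\,\omega_x(t)}.$$

Moreover, $\omega_{\mathcal A}(t)\to0$ as $t\to\infty$, so $R_n\to0$ under both rules. If $\mathcal S$ is finite, these bounds imply (1).

Part 2 adapts the reciprocal-risk argument of Mussmann (2026). The substance of this paper is the evaluation of the modulus on continuous domains.

### 3.2 Matérn Kernels

Let $k$ be a Matérn kernel of smoothness $\nu>0$ on $\mathbb R^d$. Let $\mathcal S$ be the closure of a nonempty bounded Lipschitz open set, and put
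$$\alpha=\min\Big\{1,\ \frac1{2\nu+d-1}\Big\}.$$
Call a connected component $\Omega$ of $\mathbb R^d\setminus\mathcal S$ *regular* if $\partial\mathcal S$ is $C^\infty$ near at least one point of $\partial\Omega$. For boxes, balls and polytopes, every component is regular.

**Theorem 3.2 (Optimal rates for Matérn kernels).**

1. *Upper bound.* For all $n\ge1$, VTL has
$$R_n\le C\big(m\,n^{-\alpha}+|\mathcal A\cap\mathcal S|^2/n\big),$$
where $C$ depends on $\mathcal A$ only through $\operatorname{dist}(\mathcal A\setminus\mathcal S,\mathcal S)$. In particular,
$$\sigma_n^2(x)\le\eta_{\mathcal S}^2(x)+O(n^{-\alpha})\qquad\text{for all }x\in\mathcal A.\tag2$$
ITL satisfies (2) if $\mathcal A\cap\mathcal S=\emptyset$. For any $\mathcal A$, ITL has $r_n(x)=O((\log n/n)^{\alpha/(1+\alpha)})$ on $\mathcal A\setminus\mathcal S$ and $\sigma_n^2(x)=O(\log n/n)$ on $\mathcal A\cap\mathcal S$.

2. *Lower bound.* Let $\Omega$ be regular. For every $x\in\Omega$ outside a relatively closed null set, there is $c>0$ such that every decision rule has
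$$\sigma_n^2(x)\ge\eta_{\mathcal S}^2(x)+c\,n^{-\alpha}\qquad\text{for all }n\ge1.$$

3. *Separation.* If $2\nu+d>2$, then at the same points $x$ uncertainty sampling has
$$r_n(x)\ge c\,n^{-1/(2\nu+d)}(\log n)^{-\alpha}\qquad\text{for all }n\ge3.$$

**Does smoothness help?** It slows convergence down. For $d=1$ and $\nu=\frac12,\frac32,\frac52$, the rates are $n^{-1}$, $n^{-1/3}$ and $n^{-1/5}$. Intuitively, the ideal predictor of a smoother process uses higher derivatives at $\partial\mathcal S$, and these are hard to estimate from noisy data. In the proof, smoothing that predictor at scale $h$ costs $h$ in approximation error and $h^{2-2\nu-d}/n$ in noise variance.

**Can (1) hold on continuous domains?** Not in general. Since $\gamma_{\mathcal A,\mathcal S}(n)=O(\log n)$, part 2 excludes the first bound of (1) for every rule as soon as $2\nu+d>3$.

**What happens on a grid?** The rate persists down to the grid spacing.

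**Corollary 3.3 (Grid-independent constants).** Let $\mathcal A\cap\mathcal S=\emptyset$. Let $\mathcal S'\subset\mathcal S$ be finite, with fill distance $\epsilon=\sup_{z\in\mathcal S}\operatorname{dist}(z,\mathcal S')$. If VTL or ITL is run on $\mathcal S'$, then
$$\sigma_n^2(x)\le\eta_{\mathcal S}^2(x)+C\,(n^{-\alpha}+\epsilon)\qquad(x\in\mathcal A,\ n\ge1),$$
with $C$ independent of $\mathcal S'$.

### 3.3 The Gaussian Kernel

Let $\mathcal S\subset\mathbb R^d$ be compact with nonempty interior. Its Siciak extremal function is
$$V_{\mathcal S}(x)=\sup\Big\{\tfrac1j\log|q(x)|:\ j\ge1,\ q\text{ a real polynomial},\ \deg q\le j,\ \sup_{\mathcal S}|q|\le1\Big\}.$$
It is finite, zero on $\mathcal S$, and positive off $\mathcal S$. For the unit ball and $|x|\ge1$, it equals $\log(|x|+\sqrt{|x|^2-1})$.

**Theorem 3.4 (Optimal rates for the Gaussian kernel).** Let $k$ be a Gaussian kernel. Then $\eta_{\mathcal S}\equiv0$, and ITL satisfies
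$$\sigma_n^2(x)=\frac1n\exp\Big(\big(2V_{\mathcal S}(x)+o(1)\big)\frac{\log n}{\log\log n}\Big)\qquad\text{for every }x\in\mathcal A.\tag3$$
Every decision rule satisfies (3) with "$\ge$". For VTL, $\max_{\mathcal A}\sigma_n^2$ satisfies (3) with $\max_{\mathcal A}V_{\mathcal S}$ in place of $V_{\mathcal S}(x)$.

Thus the exponent $1/2$ in (1) improves to $1$. Yet no rule achieves $\mathrm{polylog}(n)/n$ at any point outside $\mathcal S$, although the irreducible variance there is zero.

## 4 Related Work

**Transductive active learning.** Bounds of the form (1) also appear in Hübotter et al. (2025), for finite-dimensional embeddings, and in Gao et al. (2026), under weak submodularity. For finite pools in finite dimension, Mussmann (2026) shows that greedy variance reduction is within a constant factor of the optimal risk. That result compares greedy with the best design, but does not give the rate of either.

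**Extrapolation.** Optimal extrapolation designs go back to Hoel and Levine (1964) for polynomials, and to Huber (1975) and Spruill (1984) for one-dimensional smoothness classes. M. Stein (1999, Ch. 3) studies prediction from equally spaced one-dimensional data. Our modulus follows the duality ideas of Elfving (1952) and Donoho (1994).

Choosing a polynomial degree according to the noise level, as we do for Theorem 3.4, is the method of Demanet and Townsend (2019) and Batenkov et al. (2019). That $\eta_{\mathcal S}\equiv0$ for the Gaussian kernel is well known; see Karvonen and Oates (2026) for related results. We have not found the rates of Theorems 3.2 and 3.4 in earlier work.

**Boundary regularity.** Lemma B.2 uses the difference-quotient method of Savaré (1998), which Borthagaray and Nochetto (2023) developed for fractional Laplacians. Lemma B.1 is an identity of Rellich–Pohozaev type (cf. Ros-Oton and Serra, 2014). The lower bound uses the transmission property (Hörmander, 1985; Grubb, 2015). The analysis of uncertainty sampling localizes the information-gain argument of Srinivas et al. (2010).

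## 5 Conclusion

We determined how fast one can extrapolate from a continuous sample space under Matérn and Gaussian kernels, and showed that greedy rules attain these rates.

Two gaps remain in the Matérn case. The lower bound needs one smooth boundary point and omits a null set of targets. And when targets lie both inside and outside $\mathcal S$, we have not shown that our exponent for ITL is tight. VTL satisfies (2) in that case too, as does the regularized form of ITL (see Appendix B.1).

# Appendices

## A Background

For Matérn kernels, put $s=\nu+d/2$, $\Lambda=(1-\Delta)^{1/2}$ and $\|g\|_r=\|\Lambda^rg\|_{L^2}$. After rescaling the coordinates and the noise,
$$\mathcal H=H^s(\mathbb R^d),\qquad\|\cdot\|=\|\cdot\|_s,\qquad k_x=\Lambda^{-2s}\delta_x.$$
The kernel is positive, and real analytic off the diagonal. The inner product extends to a bounded pairing of $H^{s-1}$ with $H^{s+1}$. We write $T_wg=g(\cdot+w)$ and $\mathcal S^c=\mathbb R^d\setminus\mathcal S$.

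We use the following standard facts.

**(F1) Pseudodifferential calculus** (E. Stein, 1993, Ch. VI). If $\zeta$ is smooth and bounded with bounded derivatives, then multiplication by $\zeta$ is bounded on every $H^r$, and $[\Lambda^r,\zeta]$ has order $r-1$. Off the origin, the convolution kernel of $\Lambda^{2s}$ is bounded by $C|w|^{-d-2s}$. It vanishes there if $s=1$.

**(F2) Density** (McLean, 2000, Thm. 3.29). For Lipschitz $\mathcal S$, the space $C_c^\infty(\mathcal S^c)$ is dense in $\mathcal H_0$.

**(F3) Transmission property** (Hörmander, 1985, Thm. 18.2.18; Grubb, 2015, Prop. 1, applied to $\Lambda^{2s}$, which is of type $s$). Let $D$ be a bounded smooth domain. Let $\varrho\in C^\infty(\bar D)$ be positive in $D$ and vanish to first order on $\partial D$. If $G\in\varrho^sC^\infty(\bar D)$ is extended by zero, then $(\Lambda^{2s}G)|_D\in C^\infty(\bar D)$.

**(F4) Fourier tails.** If $\|T_wg-g\|_r\le C|w|^{1/2}$ for all $w$, then
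$$\int_{R\le|\xi|\le2R}|\hat g|^2\le C'R^{-2r-1}\qquad(R\ge1).$$
This follows by averaging the squared hypothesis over $|w|\le1/R$.

**(F5) Local polynomial approximation** (Wendland, 2005, Thm. 3.14; Dupont and Scott, 1980). Let $\mathcal S'\subset\mathcal S$ have fill distance $\epsilon\le\epsilon_0(\mathcal S,s)$. For each $z\in\mathcal S$ there are weights on $\mathcal S'\cap\mathrm{Ball}(z,C\epsilon)$, of $\ell^1$-norm at most $2$, that reproduce the value at $z$ of all polynomials of degree $<s$. On a ball $O$ of radius $\ell$, such polynomials approximate $g\in H^s$ uniformly to within $C\ell^{s-d/2}|g|_{H^s(O)}$, where $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm.

## B Proofs

Appendix B.1 proves the reduction. Appendix B.2 establishes the regularity of the ideal predictor. Appendices B.3–B.5 prove the Matérn results, and Appendix B.6 treats the Gaussian kernel. Constants $c,C$ may change from line to line.

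### B.1 Proof of Proposition 3.1

Put $\phi_z=k_z/\rho(z)$ and $\Sigma_n=(I+\sum_{i\le n}\phi_{z_i}\otimes\phi_{z_i})^{-1}$. For every realized sequence of points, $k_n(x,z)=\langle k_x,\Sigma_nk_z\rangle$. The operator $\Sigma_n$ commutes with $P$ and is the identity on $\mathcal H_0$. Hence
$$r_n(x)=\langle p_x,\Sigma_np_x\rangle=\sup_{g\neq0}\frac{\langle g,p_x\rangle^2}{\|g\|^2+\sum_{i\le n}g(z_i)^2/\rho^2(z_i)}.\tag4$$
This formula and its analogue in $\mathcal H^{\mathcal A}$ prove part 1.

Now insert $g_x=\Sigma_np_x$ into the definition of $\omega=\omega_{\mathcal A}(t)$. We have $\sum_x\langle g_x,p_x\rangle=R_n$ and $\sum_x\|g_x\|^2\le R_n$. For $z\in\mathcal S$ we have $g_x(z)=k_n(x,z)$ and $k_n(z,z)\le\kappa\rho^2(z)$. Therefore, for any rule,
$$R_n(R_n-\omega)\le(1+\kappa)\,t\,\omega\,\sup_{z\in\mathcal S}\Delta_n^V(z).\tag5$$

**Part 2.** Take $t=n$ and suppose $R_n>\omega$. Then $\omega>0$ by (5). For VTL and $i<n$, (5) and $R_i\ge R_n$ give
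$$\frac1{R_{i+1}}-\frac1{R_i}\ge\frac{R_i-R_{i+1}}{R_i^2}\ge\frac{1-\omega/R_n}{Bn\omega}.$$
Summing over $i$ yields $B\omega\ge R_n-\omega$, as claimed.

For ITL, let $K'$ be the covariance of $f_{\mathcal A}$ after one more observation at $z$. Then
$$2\Delta_n^I(z)=\int_0^1\operatorname{tr}\big[(K'+\tau(K_n-K'))^{-1}(K_n-K')\big]\,d\tau,\qquad\Delta_n^V(z)=\operatorname{tr}(K_n-K').$$
Since $E\preceq K'\preceq K_n\preceq K_0$, we get
$$\Delta_n^V/\lambda_{\max}(K_0)\le2\Delta_n^I\le\Delta_n^V/\lambda_{\min}(E).$$
So ITL is an instance of VTL with $\theta\lambda_{\min}(E)/\lambda_{\max}(K_0)$ in place of $\theta$.

The same argument applies, for every $\mathcal A$, to regularized ITL. This variant, used in the neural network experiments of Hübotter et al. (2024), adds $\rho^2I$ to the target covariance.

**Part 3.** By the chain rule, the first $n$ gains sum to at most $\gamma_{\mathcal A,\mathcal S}(n)$. So some $i<n$ has $\sup_z\Delta_i^I(z)\le\gamma_{\mathcal A,\mathcal S}(n)/(\theta n)$. Also,
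$$2\sigma_i^2(x)\Delta_i^I(z)\ge2\sigma_i^2(x)\,\mathrm I(f(x);y_z\mid\mathcal D_i)\ge\frac{k_i(x,z)^2}{k_i(z,z)+\rho^2(z)}.$$
Apply (5) to the target set $\{x\}$. With $r=r_i(x)$ and $\omega=\omega_x(t)$, this gives
$$r(r-\omega)\le\bar\gamma_nt\omega\,(\eta_{\mathcal S}^2(x)+r).$$
Solve for $r$ and use $r_n(x)\le r$. The bound on $\bar\gamma_n$ follows from $\Sigma_n\succeq(1+\kappa n)^{-1}I$.

**Remaining claims.** For finitely supported weights $(w_z)$ on $\mathcal S$, Cauchy–Schwarz gives
$$\omega_x(t)\le\Big\|p_x-\sum_zw_z\phi_z\Big\|^2+\frac{\|w\|_{\ell^1}^2}{t}.\tag6$$
Such combinations are dense in $\mathcal H_0^\perp$, so $\omega_x(t)\to0$. For the convergence of ITL, let first $n\to\infty$ and then $t\to\infty$ in part 3.

If $\mathcal S$ is finite, (6) shows that $t\omega_x(t)$ is bounded. Then (1) follows from part 2 for VTL, and from part 3 with $t\to\infty$ for ITL. Here we use that $\gamma_{\mathcal A,\mathcal S}(n)\ge\gamma_{\mathcal A,\mathcal S}(1)>0$ unless $R_0=0$. ∎

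### B.2 Regularity of the Ideal Predictor

Appendices B.2–B.5 concern the Matérn setting. Let $X$ be a smooth compactly supported vector field, acting on functions by differentiation. Suppose its flow satisfies $\Phi_t(\mathcal S)\subseteq\mathcal S$ for $t\ge0$. Put $U_tg=g\circ\Phi_t$, so that $U_t\mathcal H_0\subseteq\mathcal H_0$ for $t\ge0$.

**Lemma B.1 (Variation along a flow).** There is a bounded bilinear form $Q$ on $H^{s+1}$ with the following property. For $v,v'\in H^{s+1}$, put $g=(I-P)v$ and $g'=(I-P)v'$. As $t\downarrow0$,
$$t^{-1}\|U_tg-g\|^2\to Q(v,v),\qquad t^{-1}\langle U_{-t}g',Pv\rangle\to Q(v,v').$$
For $0<t\le1$, the left sides are bounded in absolute value by $C\|v\|_{s+1}^2$ and $C\|v\|_{s+1}\|v'\|_{s+1}$, respectively.

*Proof.* By (F1), $\Lambda^sX\Lambda^{-s}-X$ is bounded on $L^2$. Moreover, $X+X^*=-\operatorname{div}X$. Hence $\beta(a,b)=\langle Xa,b\rangle+\langle a,Xb\rangle$ extends to a bounded symmetric form on $H^s$.

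The group $U_t$ is strongly continuous on $H^s$. By density, for $a,b\in H^s$,
$$\frac{d}{dt}\langle U_ta,U_tb\rangle=\beta(U_ta,U_tb),\qquad \frac d{dt}U_ta=XU_ta\quad\text{in }H^{s-1}.$$
Define
$$Q(v,v')=\beta(g,g')-\langle Xg,v'\rangle-\langle Xg',v\rangle.$$

Since $U_tg-g\in\mathcal H_0$, we have $\langle U_tg-g,g\rangle=\langle U_tg-g,v\rangle$. Thus
$$\|U_tg-g\|^2=\|U_tg\|^2-\|g\|^2-2\langle U_tg-g,v\rangle=\int_0^t\big[\beta(U_\tau g,U_\tau g)-2\langle XU_\tau g,v\rangle\big]d\tau.$$

For the second expression, write $Pv=v-g$ and use
$$\langle g',U_tg\rangle-\langle U_{-t}g',g\rangle=\int_0^t\beta(U_{\tau-t}g',U_\tau g)\,d\tau.$$
We also have $\langle g',U_tg\rangle=\langle v',U_tg\rangle$ and $\langle g',v\rangle=\langle g',g\rangle=\langle v',g\rangle$. Therefore
$$\langle U_{-t}g',Pv\rangle=\langle U_{-t}g'-g',v\rangle-\langle v',U_tg-g\rangle+\int_0^t\beta(U_{\tau-t}g',U_\tau g)\,d\tau.$$
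Dividing the two identities by $t$ gives the bounds and the limits. ∎

**Charts.** Cover $\partial\mathcal S$ by finitely many open balls $O_1,\dots,O_J$ such that, in the concentric ball $4O_j$, the set $\mathcal S$ is a rotated Lipschitz subgraph. Each chart has an open cone $\mathcal C_j$ around its downward direction $e_j$ such that
$$z\in\mathcal S\cap4O_j,\quad w\in\mathcal C_j,\quad z+w\in4O_j\quad\Longrightarrow\quad z+w\in\mathcal S.$$
Choose $\zeta_j\in C_c^\infty(O_j)$ whose sum is $1$ near $\partial\mathcal S$. Split $1-\sum_j\zeta_j=\zeta_0+\zeta_\infty$ into smooth parts supported in the interior of $\mathcal S$ and in $\mathcal S^c$, respectively.

**Lemma B.2 (Half a derivative).** Let $\|v\|_{s+1}\le1$, $g=(I-P)v$ and $u=\Lambda^{2s}Pv$. Then $u$ is supported in $\mathcal S$, and for all $w\in\mathbb R^d$,
$$\|T_wg-g\|_s+\|T_wu-u\|_{-s}\le C|w|^{1/2}.$$

*Proof.* The support claim holds because $C_c^\infty(\mathcal S^c)\subset\mathcal H_0$. For the estimate, it suffices to treat small $w$.

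Fix $1\le j\le J$ and a unit vector $e\in\mathcal C_j$. Take $X=\chi e$, where $0\le\chi\in C_c^\infty(3O_j)$ equals $1$ on $2O_j$. Its forward flow preserves $\mathcal S$. For small $t>0$ we have $\zeta_jU_tg=\zeta_jT_{te}g$, and so
$$T_{te}(\zeta_jg)-\zeta_jg=\zeta_j(U_tg-g)+(T_{te}\zeta_j-\zeta_j)\,T_{te}g.$$
By Lemma B.1, this has $H^s$-norm at most $Ct^{1/2}$. The cone contains a basis of $\mathbb R^d$, and translations are isometries. Hence the estimate for $\zeta_jg$ holds in all directions.

Next, $\zeta_0g=0$. Since $\zeta_\infty u=0$,
$$\Lambda^{2s}(\zeta_\infty g)=\zeta_\infty\Lambda^{2s}v+[\Lambda^{2s},\zeta_\infty]g,$$
which is bounded in $H^{1-s}$. So $\|\zeta_\infty g\|_{s+1}\le C$. Summing the pieces proves the estimate for $g$. The estimate for $u=\Lambda^{2s}(v-g)$ follows. ∎

### B.3 Upper Bounds for Matérn Kernels

The distribution $u$ describes the weights of the ideal predictor. We approximate it by a function on $\mathcal S$ with controlled $L^1$-norm. Put $L_h=\max\{1,h^{1-s}\}$.

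**Lemma B.3 (Stable weights).** There is $h_0\in(0,1]$ such that, for $0<h\le h_0$, there is a linear map $v\mapsto\mu_h$ into smooth functions supported in $\mathcal S$ with the following property. If $\|v\|_{2s+1}\le1$ and $u=\Lambda^{2s}Pv$, then
$$\|u-\mu_h\|_{-s}\le Ch^{1/2},\qquad\|\mu_h\|_{L^2}\le Ch^{1/2-s},\qquad\|\mu_h\|_{L^1}\le CL_h.$$

*Proof.* For $0\le j\le J$, let $\varphi_j$ be a smooth probability density supported in the unit ball, and in $\mathcal C_j$ if $j\ge1$. Put
$$\mu_h=\sum_{j=0}^J\big(h^{-d}\varphi_j(\cdot/h)\big)*(\zeta_ju).$$
For small $h$, the cone property shows that $\mu_h$ is supported in $\mathcal S$.

Each $\zeta_ju$ inherits the translation estimate of Lemma B.2, which gives the first bound. By (F4),
$$\int_{R\le|\xi|\le2R}|\widehat{\zeta_ju}|^2\le CR^{2s-1}\qquad(R\ge1).$$
Since $2s>1$ and $\hat\varphi_j$ decays rapidly, dyadic summation gives the second bound.

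For the third bound, first consider the layer within $2h$ of $\partial\mathcal S$. It has volume at most $Ch$, so by Cauchy–Schwarz it contributes at most $Ch^{1-s}$. The rest contributes at most $C\int_{\mathcal S_h}|u|$, where
$$\mathcal S_h=\{z\in\mathcal S:\operatorname{dist}(z,\partial\mathcal S)>h\}.$$

Write $u=\Lambda^{2s}v-\Lambda^{2s}g$ with $g=(I-P)v$. The first term is bounded in $L^2$. If $s=1$, the second term vanishes on $\mathcal S_h$, and we are done.

Otherwise put $\delta(w)=\operatorname{dist}(w,\mathcal S)$. For $z\in\mathcal S_h$ and $w\notin\mathcal S$ we have $|z-w|\ge h+\delta(w)$. So (F1) gives
$$\int_{\mathcal S_h}|\Lambda^{2s}g|\le C\int_{\mathcal S^c}|g(w)|\,(h+\delta(w))^{-2s}\,dw.\tag7$$

Fix an integer $M>s+\frac12$. There are constants $b,t_0$ such that every $w$ with $0<\delta(w)\le t\le t_0$ lies in some $O_j$ and satisfies $w+ibte_j\in\mathcal S$ for $i=1,\dots,M$. Since $g$ vanishes on $\mathcal S$,
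$$g(w)=\pm\big((T_{bte_j}-I)^Mg\big)(w).$$
By Plancherel, Lemma B.2 and (F4),
$$\int_{0<\delta\le t}g^2\le C\int\min\{1,t|\xi|\}^{2M}|\hat g|^2\,d\xi\le Ct^{2s+1}.$$
Cauchy–Schwarz then gives $\int_{0<\delta\le t}|g|\le Ct^{s+1}$.

Split (7) into dyadic layers. The region $\delta\ge t_0/2$ contributes $O(1)$ by Cauchy–Schwarz, since $4s>d$. The rest contributes at most
$$C\sum_{i\ge0:\ 2^ih\le t_0}(2^ih)^{1-s}\le CL_h,$$
because $s\neq1$. ∎

**Proof of Theorem 3.2, part 1.** First let $\mathcal A\cap\mathcal S=\emptyset$. Choose $\chi\in C_c^\infty$ equal to $1$ near $\mathcal S$ and supported within $\frac12\operatorname{dist}(\mathcal A,\mathcal S)$ of $\mathcal S$. Then $v_x=\chi k_x$ satisfies $\|v_x\|_{2s+1}\le C$. It also satisfies $Pv_x=p_x$, because $v_x-k_x\in\mathcal H_0$.

Let $\boldsymbol\mu=(\mu_{h,x})_{x\in\mathcal A}$ be the weights that Lemma B.3 assigns to the $v_x$. Let $\xi_x$ be independent standard normal variables. By linearity,
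$$\int|\boldsymbol\mu|=\sqrt{\tfrac\pi2}\;\mathbb E\Big\|\sum_x\xi_x\mu_{h,x}\Big\|_{L^1}\le CL_h\,\mathbb E\Big\|\sum_x\xi_xv_x\Big\|_{2s+1}\le C\sqrt m\,L_h.$$
For $\mathbf g=(g_x)\in\mathcal H^{\mathcal A}$, the first bound of Lemma B.3 now gives
$$\Big|\sum_x\langle g_x,p_x\rangle\Big|\le C\sqrt{mh}\,\|\mathbf g\|+\int|\mathbf g||\boldsymbol\mu|\le C\sqrt m\Big(h^{1/2}\|\mathbf g\|+L_h\sup_{\mathcal S}|\mathbf g|\Big).\tag8$$
Hence $\omega_{\mathcal A}(t)\le Cm(h+L_h^2/t)$. Choosing $h=h_0t^{-\alpha}$ yields
$$\omega_{\mathcal A}(t)\le Cm\,t^{-\alpha}\qquad(t\ge1).$$

For general $\mathcal A$, each $x\in\mathcal A\cap\mathcal S$ has $\langle g_x,p_x\rangle=g_x(x)$. These targets add at most $|\mathcal A\cap\mathcal S|\sup_{\mathcal S}|\mathbf g|$ to (8). Proposition 3.1(2) now proves the bound for VTL.

If $\mathcal A\cap\mathcal S=\emptyset$, bump functions in $\mathcal H_0$ take arbitrary values on $\mathcal A$. So $E\succ0$, and Proposition 3.1(2) applies to ITL.

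For general $\mathcal A$, use Proposition 3.1(3). Outside $\mathcal S$, take $t=(n/\log n)^{1/(1+\alpha)}$. Inside $\mathcal S$, use $\eta_{\mathcal S}(x)=0$ and $\omega_x(t)\le\rho^2(x)/t$, and let $t\to\infty$. ∎

**Proof of Corollary 3.3.** We may assume $\epsilon\le\min\{\epsilon_0,h_0\}$. By (F5), every $z\in\mathcal S$ satisfies
$$|\mathbf g(z)|\le2\max_{\mathcal S'}|\mathbf g|+C\epsilon^{s-d/2}|\mathbf g|_{H^s(\mathrm{Ball}(z,C\epsilon))}.$$
By Fubini, the last term has $L^2(dz)$-norm at most $C\epsilon^s\|\mathbf g\|$. For $\epsilon\le h\le h_0$, Lemma B.3 gives $\epsilon^s\|\boldsymbol\mu\|_{L^2}\le C\sqrt{mh}$. So for these $h$, (8) holds with $\max_{\mathcal S'}$ in place of $\sup_{\mathcal S}$.

Let $P'$ be the projection associated with $\mathcal S'$. We apply this version of (8) twice.

- Take $g_x=p_x-P'p_x$, which vanishes on $\mathcal S'$, and $h=\epsilon$. This gives $\sum_x(\eta_{\mathcal S'}^2(x)-\eta_{\mathcal S}^2(x))=\|\mathbf g\|^2\le Cm\epsilon$.
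- Take $(P'g_x)$ for arbitrary $\mathbf g$, and $h=\max\{\epsilon,h_0n^{-\alpha}\}$. This bounds the modulus of $\mathcal S'$ at $n$ by $Cm(\epsilon+n^{-\alpha})$.

Proposition 3.1(2) finishes the proof. For ITL, note that $\operatorname{Cov}(f_{\mathcal A}\mid f_{\mathcal S'})\succeq E\succ0$. ∎

### B.4 Lower Bound for Matérn Kernels

We construct functions that are tiny on $\mathcal S$ but have a much larger effect on the ideal prediction. The main task is to show that this effect does not cancel.

**Lemma B.4 (Boundary perturbations).** Let $s>1$ and let $\Omega$ be regular. There are functions $g_t\in\mathcal H$, for small $t>0$, and a real analytic function $W\not\equiv0$ on $\Omega$ such that:

- $\|g_t\|^2\le Ct$;
- $|g_t(z)|\le Ct^s\,\mathbf 1\{\operatorname{dist}(z,\partial\mathcal S)\le t\}$ for $z\in\mathcal S$;
- $t^{-1}\langle g_t,p_x\rangle\to W(x)$ as $t\downarrow0$, for every $x\in\Omega$.

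*Proof.* **Step 1: Construction.** Choose coordinates at the smooth point of $\partial\Omega$ and a cylinder $Z=\{|z'|<\ell,\ |z_d|<\ell\}$ in which $\mathcal S=\{z_d\le b(z')\}$, with $b$ smooth and $|b|<\ell/4$. Then $Z\setminus\mathcal S\subseteq\Omega$.

Fix a nonzero $\psi\in C_c^\infty(\{|z'|<\ell/2\})$; for $d=1$, take $\psi=1$. Fix $\vartheta\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For $0<a\le\ell/4$, put
$$\pi_a(\tau)=\tau_+^s\,\vartheta(\tau/a),\qquad G_a(z)=\psi(z')\,\pi_a(z_d-b(z')).$$
The function $G_a$ vanishes on $\mathcal S$ and is supported in $Z_0=\frac12\bar Z$. The classical asymptotic
$$|\hat\pi_a(\xi)|\sim\Gamma(s+1)|\xi|^{-s-1}\qquad(|\xi|\to\infty)\tag9$$
shows that $\pi_a\in H^s(\mathbb R)$. Hence $G_a\in\mathcal H_0$.

Take $X=-\chi\,\partial_d$, where $0\le\chi\in C_c^\infty(Z)$ equals $1$ near $Z_0$. Its forward flow preserves $\mathcal S$, and $U_tG_a(z)=G_a(z',z_d-t)$ for small $|t|$. Let $Q$ be the form from Lemma B.1.

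**Step 2: $G_a$ is covered by Lemma B.1.** Let $F_a$ equal $\Lambda^{2s}G_a$ on $\mathcal S^c$ and zero on $\mathcal S$. Apply (F3) to a smooth domain that agrees with $\mathcal S^c$ near $Z_0$. It shows that $F_a$ is bounded near $Z_0$. Elsewhere (F1) applies, so $F_a\in L^2$.

Thus $v'_a=\Lambda^{-2s}F_a\in H^{2s}\subset H^{s+1}$. The difference $v'_a-G_a$ is orthogonal to $C_c^\infty(\mathcal S^c)$, so (F2) gives
$$G_a=(I-P)v'_a.$$

By Lemma B.1, Plancherel in $z_d$, and (9),
$$Q(v'_a,v'_a)=\lim_{t\downarrow0}\frac{\|U_tG_a-G_a\|^2}{t}\ge\lim_{t\downarrow0}\frac{\|\psi\|_{L^2}^2}{2\pi t}\int_{1/t}^{2/t}\xi^{2s}|e^{-it\xi}-1|^2|\hat\pi_a(\xi)|^2d\xi=c_0,\tag{10}$$
where $c_0>0$ does not depend on $a$.

**Step 3: The limit function.** Put $w_t=t^{-1}PU_{-t}G_a$. For $F\in L^2$, Lemma B.1 gives
$$\int w_tF\to Q(\Lambda^{-2s}F,v'_a).$$
So $w_t$ converges weakly in $L^2$ to some $w$, and $\int wF_a=Q(v'_a,v'_a)$.

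For small $t$, the restriction of $U_{-t}G_a$ to $\mathcal S$ equals
$$\psi(z')\,(z_d+t-b(z'))_+^s\quad\text{in }Z,\qquad 0\quad\text{outside }Z.\tag{11}$$
Since $Pg$ depends only on $g|_{\mathcal S}$, the limit $w$ does not depend on $a$.

Let $x$ range over a closed ball in $\mathcal S^c$. Choose $\chi'\in C_c^\infty$ equal to $1$ near $\mathcal S$ and to $0$ near that ball. Since $p_x=P(\chi'k_x)$, Lemma B.1 gives the bounded pointwise convergence
$$w_t(x)\to W(x):=Q(\chi'k_x,v'_a).$$
Hence $W=w$ almost everywhere on $\mathcal S^c$. Locally, $W(x)$ is a compactly supported distribution applied to $k_x$, with $x$ outside its support. Therefore $W$ is real analytic.

**Step 4: $W$ does not vanish identically on $\Omega$.** Suppose it did. Then $wF_a=0$ almost everywhere on $Z$. By (10) and (F1),
$$c_0\le\int_{Z^c}wF_a\le\|w\|_{L^2}\,\|\Lambda^{2s}G_a\|_{L^2(Z^c)}\le C\|G_a\|_{L^1}.$$
The right side tends to $0$ as $a\to0$, a contradiction.

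**Step 5: Conclusion.** Fix $a$ and put $g_t=U_{-t}G_a-G_a$. Translation invariance and Lemma B.1 give $\|g_t\|^2\le Ct$. Formula (11) gives the bound on $\mathcal S$. Finally, $\langle g_t,p_x\rangle=t\,w_t(x)$. ∎

**Proof of Theorem 3.2, part 2.** If $s\le1$, then $\alpha=1$. In this case use $r_n(x)\ge\|p_x\|^2/(1+\kappa n)$, where $p_x\ne0$ because $k>0$.

Let $s>1$, so that $\alpha=1/(2s-1)$. The zero set of $W$ is a relatively closed null subset of $\Omega$. Fix $x$ outside it. Let $N_n(t)$ count the points among $z_1,\dots,z_n$ that lie within distance $t$ of $\partial\mathcal S$.

Insert $g_t$ into (4). There are $c>0$ and $t_0\in(0,1]$, independent of the design, such that
$$r_n(x)\ge\frac{c\,t}{1+t^{2s-1}N_n(t)}\qquad(0<t\le t_0).\tag{12}$$
Now use $N_n(t)\le n$ and take $t=t_0n^{-\alpha}$. ∎

### B.5 Separation from Uncertainty Sampling

**Proof of Theorem 3.2, part 3.** Put $h=n^{-1/(2s)}$. We show that few samples fall within $h$ of the boundary.

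**Selected points have large variance.** The set $\mathcal S$ contains at least $ch^{-d}$ disjoint balls of radius $ch$. One of them holds at most $Cnh^d=Ch^{-2\nu}$ of the first $n$ samples. A bump of height $1$ in that ball has squared norm at most $Ch^{-2\nu}$. By (4), $\max_{\mathcal S}\sigma_n^2\ge ch^{2\nu}$. Since variances decrease with time,
$$\sigma_{i-1}^2(z_i)\ge ch^{2\nu}\qquad(i\le n).\tag{13}$$

**Small cubes carry little information.** Let $T$ be a cube of side $\ell\le1$ with center $z_T$. Identify $k_z$ with $e^{-iz\cdot\xi}$ in $L^2((2\pi)^{-d}(1+|\xi|^2)^{-s}d\xi)$, and fix an integer $M>\nu$.

For $z\in T$ and $|\xi|\le1/\ell$, replace the factor $e^{-i(z-z_T)\cdot\xi}$ by its Taylor polynomial of degree $M-1$. Discard the higher frequencies. For $z\in T\cap\mathcal S$, this writes $\phi_z=a_z+b_z$, where the $a_z$ lie in a subspace of bounded dimension and
$$\|b_z\|^2\le C\int\min\{1,\ell|\xi|\}^{2M}|\xi|^{-2s}d\xi\le C\ell^{2\nu}.$$

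Suppose $T$ holds $N$ of the first $n$ samples, and put
$$\mathcal I=\log\det\Big(I+\sum_{i:\,z_i\in T}\phi_{z_i}\otimes\phi_{z_i}\Big).$$
Omitting the samples outside $T$ only increases posterior variances. So the chain rule and (13) give $\mathcal I\ge cNh^{2\nu}$.

For an upper bound, use $\phi_z\otimes\phi_z\preceq2a_z\otimes a_z+2b_z\otimes b_z$, together with $\log\det(I+Y+Y')\le\log\det(I+Y)+\operatorname{tr}Y'$ for $Y,Y'\succeq0$. This gives
$$\mathcal I\le C\log n+CN\ell^{2\nu}.$$
Take $\ell$ to be a sufficiently small constant multiple of $h$. Then $N\le Ch^{-2\nu}\log n$.

**Counting.** The $h$-neighborhood of $\partial\mathcal S$ is covered by $Ch^{1-d}$ such cubes. Hence $N_n(h)\le Ch^{1-2s}\log n$. Apply (12) with $t=t_0h(\log n)^{-\alpha}\le h$. The denominator is bounded, so $r_n(x)\ge ch(\log n)^{-\alpha}$. ∎

### B.6 Proof of Theorem 3.4

Rescaling $\mathcal S$ and $x$ together leaves $V=V_{\mathcal S}(x)$ unchanged, so assume $k(x,z)=e^{-|x-z|^2/2}$. Expanding $e^{x\cdot z}$ shows that $\mathcal H$ consists of the functions
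$$g(z)=e^{-|z|^2/2}\sum_\beta c_\beta z^\beta,\qquad\|g\|^2=\sum_\beta\beta!\,c_\beta^2<\infty.$$
These functions are analytic, so $\mathcal H_0=\{0\}$ and $\eta_{\mathcal S}\equiv0$.

The set $\mathcal S$ contains a cube. Expansion in the Chebyshev polynomials of that cube shows that a polynomial of degree at most $j$, bounded by $1$ on $\mathcal S$, has coefficients of total absolute value at most $C^j$. In particular, $V<\infty$.

Put $\mathcal L(t)=\log t/\log\log t$. We claim that
$$\omega_x(t)=t^{-1}\exp\big((2V+o(1))\,\mathcal L(t)\big)\qquad(t\to\infty).\tag{14}$$

**Upper bound.** Split the power series of $g$ at degree $j\ge1$. On $\mathcal S\cup\{x\}$, Cauchy–Schwarz bounds the squared tail by
$$\|g\|^2\sum_{i>j}\frac{|z|^{2i}}{i!}\le\frac{C^j}{j!}\|g\|^2.$$
The polynomial part $q$ satisfies $|q(x)|\le e^{jV}\sup_{\mathcal S}|q|$. Therefore
$$g(x)^2\le Ce^{2jV}\Big(\sup_{\mathcal S}g^2+\frac{C^j}{j!}\|g\|^2\Big).$$
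Take the least $j$ with $C^j/j!\le1/t$. By Stirling's formula, $j=(1+o(1))\mathcal L(t)$, and we obtain $\omega_x(t)\le Ce^{2jV}/t$.

**Lower bound.** Fix $\delta>0$. Choose $q$ of degree at most $j_0$ with $\sup_{\mathcal S}|q|\le1$ and $|q(x)|\ge e^{j_0(V-\delta)}$. For $j=ij_0$, the function $g=e^{-|\cdot|^2/2}q^i$ satisfies
$$\sup_{\mathcal S}|g|\le1,\qquad\|g\|^2\le C^jj!,\qquad g(x)^2\ge ce^{2j(V-\delta)}.$$
Take the largest multiple $j$ of $j_0$ with $C^jj!\le t$. Again $j=(1+o(1))\mathcal L(t)$, and we obtain $\omega_x(t)\ge ce^{2j(V-\delta)}/t$. Letting $\delta\to0$ proves (14).

**Conclusion.** Proposition 3.1(1) gives the lower bound for every rule.

For ITL, Proposition 3.1(3) with $t=n/\log n$ gives $\sigma_n^2(x)\le C\,\omega_x(n/\log n)$. Since $\log n=e^{o(\mathcal L(n))}$, this proves (3).

For VTL, Proposition 3.1(2) gives $\max_{\mathcal A}\sigma_n^2\le(1+B)m^2\max_{x\in\mathcal A}\omega_x(n)$, and (14) applies. ∎
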